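\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ego}{{\bf ego}}
\newcommand{\payoff}{\mathrm{payoff}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{When Gossip Keeps a Timetable: Totally Wasteful Equilibria of the Rank-Based Reward Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Aldous's gossip game, $n$ agents pay for calls and are rewarded for hearing news before others do. For calls at Poisson times, Aldous found that the equilibrium on the $N\times N$ torus spends a fraction of the reward of order only $1/N$. We show that with unrestricted strategies the opposite extreme occurs. For any Lipschitz reward confined to the first eighth of the population, and large even $N$, the torus has a pure Nash equilibrium in which every item reaches everyone and all but $O(1/N)$ of the reward is spent. The equilibrium is exact if time is suitably slotted or if tied agents share the best rank. In continuous time with random tie-breaking it holds up to $O(1/N)$.

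In the latter setting we prove two more results, for all Lipschitz rewards. Every transitive network of diameter $o(n)$ has approximate equilibria that spend asymptotically the whole reward. On the complete graph, every deterministic periodic approximate equilibrium that informs everyone spends at least an explicit positive fraction of it.
\end{abstract}

\section{Introduction}
When the value of news depends on hearing it before other people, paying to hear it sooner changes who collects the reward but not how much there is. Aldous \cite{A} made this into a game on a network and asked how much selfish agents spend. He restricted them to calls at Poisson times and found, by arguments given in outline, that the answer depends on the geometry. A constant fraction of the reward is lost on the complete graph, but a vanishing fraction on the grid, even when long-distance calls can be bought.

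He also asked whether more general strategies can be analyzed, whether it helps to call at regular intervals or to cycle through one's neighbors, and whether an equilibrium can use up the entire reward. His examples of total waste need rewards concentrated on a vanishing fraction of the agents.

We remove the restriction on strategies. In our main example each agent on the grid calls at regular intervals, alternating between two neighbors. With suitable phases this is an equilibrium against arbitrary deviations, and it can be totally wasteful for a fixed reward function. So the efficiency results of \cite{A} do not extend to all equilibria of the unrestricted game.

\subsection{The general framework}
The two rules are those of \cite{A}.

\noindent{\bf Rule 1.} From time $0$, items arrive as a Poisson process of rate $1$. Each is given to a uniformly chosen agent, its {\em source}.

\noindent{\bf Rule 2.} An agent who is $j$th to learn an item earns $R(j/n)$.

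Throughout, $R:[0,1]\to[0,\infty)$ is nonincreasing and Lipschitz, with $R(1)=0$ and $\bar R:=\int_0^1R(u)\,du>0$. Constants in $O(\cdot)$ depend only on $R$, except in section \ref{sec-far}.

A call at time $t$ is paid for by the caller, who learns everything the callee knew strictly before $t$. A {\em schedule} for an agent is any set of calls, finite in bounded time intervals. A {\em timetable} gives each agent a schedule, with a common period, in such a way that {\em every item eventually reaches every agent}. This requirement excludes the trivial way of getting a small payoff, in which nobody calls.

Ties do not occur under Poisson calling, but here we need a convention. We consider three, and (I) is the default.
\begin{itemize}
\item[(I)] Calls may be made at any time. Ties in rank are broken uniformly at random.
\item[(II)] Calls may be made only at multiples of a slot length $\delta$. Ties are broken uniformly at random.
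\item[(III)] Calls may be made at any time. An agent's rank is one plus the number who learned the item strictly earlier.
\end{itemize}

Suppose agent $i$ uses a schedule $A$ while the others follow a timetable. Let $\Pi_i(A,T)$ be his mean reward minus his costs over $[0,T]$. Writing $A_i$ for his schedule in the timetable, put
\[
\payoff_i=\lim_{T\to\infty}\frac{\Pi_i(A_i,T)}{T},\qquad
\best_i=\limsup_{T\to\infty}\ \sup_A\frac{\Pi_i(A,T)}{T}.
\]
His {\em regret} is $\best_i-\payoff_i$. The timetable is a {\em Nash equilibrium} if all regrets are $0$. The supremum is taken separately for each $T$, so it also covers randomized schedules.

Write $\cost$ for the spending per agent per unit time. Under (I) or (II),
\begin{equation}\label{balance}
\mbox{average payoff}=\bar R-\cost+O(1/n).
\end{equation}
As in \cite{A}, a sequence of timetables is {\em efficient} if $\cost\to0$ and {\em totally wasteful} if $\cost\to\bar R$. An agent can always stay silent, so total waste is the worst outcome compatible with vanishing regret.

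\subsection{Methodology}
Call the deviating agent \ego. The {\em ego-free process} is the spread of an item when \ego\ is deleted and the others follow the timetable. Deleting \ego\ makes nobody learn sooner, and the true process agrees with the ego-free process up to and including the time when \ego\ learns the item. So \ego\ obtains an item at his first call to someone already informed in the ego-free process. His mean reward for it is a fixed nonincreasing function of the time of that call. Items whose source is \ego\ earn the same under every schedule and can be ignored in comparisons.

\subsection{Summary of results}
\subsubsection{The nearest neighbor grid}
{\bf Network communication model.} The $n=N^2$ agents form the $N\times N$ torus, with $N$ even. A call to any of the four neighbors costs $1$.

\noindent{\bf Alternating timetable.} Given $\theta>0$, put $\delta=2/(\theta N)$ and call time $t\delta$ {\em tick} $t$. Agent $(x,y)$ calls
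\begin{quote}
his west neighbor $(x-1,y)$ at ticks $t\equiv x+y \pmod N$,\\
his south neighbor $(x,y-1)$ at ticks $t\equiv x+y+N/2\pmod N$.
\end{quote}
Each agent calls at regular intervals $1/\theta$, so $\cost=\theta$. Only $2N$ agents call at each tick, so the tie convention changes any reward by $O(1/N)$.

Let $U_1,U_2$ be independent and uniform on $(0,1)$, and let $S=U_1+U_2$. Define
\[
F(u)=\Pr(S\le u),\qquad F^*(u)=\Pr(U_1\le u,\ S\le u+\tfrac12),
\]
\[
a_j=\int_0^1R(F(u+\tfrac j2))\,du,\qquad a^*=\int_0^1R(F^*(u))\,du,
\]
\[
\kappa=E\big[R(F(S))-R(F(S+\tfrac12))\big].
\]
Since $F(u)\le F^*(u)\le F(u+\frac12)$, we have $a_{-1}\ge a_0\ge a^*\ge a_1\ge a_2$. Since $R\circ F$ is continuous, monotone and nonconstant on $[0,2]$, we have $a_0>a_2$ and $\kappa>0$.

\begin{theorem}\label{T-grid}
There is $C=C(R)$ such that, for even $N\ge C$ and $C/N\le\theta\le\kappa-C/N$, the alternating timetable has the following properties.

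(a) Under each of (I)--(III), every agent has payoff $\bar R-\theta+O(1/N)$ and regret $O(1/N)$.

(b) If
\begin{equation}\label{cond}
a_1+a^*<a_0+a_2,
\end{equation}
then it is an exact Nash equilibrium under (III), and under (II) with slot length $\delta=2/(\theta N)$.
\end{theorem}

\begin{corollary}\label{C-total}
Suppose $R=0$ on $[\frac18,1]$. For large even $N$ and every $\theta\in[C/N,\bar R-C/N]$, the grid has an exact Nash equilibrium of cost $\theta$, under (III) or under (II) with $\delta=2/(\theta N)$. At the upper endpoint every payoff is $O(1/N)$.
\end{corollary}

Two examples with $\bar R=1$ allow a comparison with the complete graph. For $R(u)=3(1-u)^2$, integration gives $a_1+a^*=\frac{1419}{640}<\frac{23}{10}=a_0+a_2$ and $\kappa=\frac{1897}{2560}\approx0.74$. So the grid has exact equilibria that cost more than the Poisson equilibrium on the complete graph, whose cost is $2/3$ by the formula of \cite{A}. For $R(u)=2(1-u)$, condition (\ref{cond}) fails and only part (a) applies. There $\kappa=\frac{115}{192}$, against $1/2$ on the complete graph.

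\subsubsection{The grid with long-distance calls}
{\bf Network communication model.} In addition, an agent may call at any distance $d>1$. As in \cite{A}, the cost is either $c_N$, where $c_N\to\infty$, or $c(d)$, where $c(d)\uparrow\infty$. In the second case we assume that $c(d)>1$ for $d>1$.

\begin{theorem}\label{T-far}
Fix such costs and $\theta_0>0$. For large even $N$ and $\theta_0\le\theta\le\kappa-C/N$, both parts of Theorem \ref{T-grid} remain true.
\end{theorem}
So for the rewards of Corollary \ref{C-total}, all three models found efficient in \cite{A} have totally wasteful equilibria.

\subsubsection{General networks}
{\bf Network communication model.} The agents form a connected graph of diameter $D$. A call along an edge costs $1$. Other calls are forbidden or cost at least $1$.

\begin{theorem}\label{T-gen}
Use convention (I) and put $\varepsilon=(D/n)^{1/6}$.

(a) There is a timetable with cost $\bar R+O(\varepsilon)$ and average regret $O(\varepsilon)$. If the graph is vertex-transitive, it can be chosen so that every agent has payoff $O(\varepsilon)$ and regret $O(\varepsilon)$.

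(b) For each $0<\gamma<1$ there are networks with $D\le\gamma n+1$ on which every timetable satisfies
\[
\cost\le\bar R-\int_0^\gamma uR(u)\,du+\mbox{\rm average regret}+O(1/n).
\]
\end{theorem}
Thus $D=o(n)$ guarantees total waste with vanishing average regret, and no weaker bound on the diameter does.

\subsubsection{The complete graph}
{\bf Network communication model.} Every call costs $1$.

\begin{theorem}\label{T-comp}
Under (I), every timetable satisfies
\[
\cost+\mbox{\rm average regret}\ \ge\ \int_0^1u(1-u)\,|R'(u)|\,du-O(1/n).
\]
\end{theorem}
The Poisson equilibrium cost in \cite{A} is the same integral with $-(1-u)\log(1-u)$ in place of $u(1-u)$. For the linear reward, timetables cannot lower the limiting equilibrium cost from $1/2$ to below $1/3$.

\subsection{Further questions}
We do not know the answers to the following.
\begin{itemize}
\item Does the grid have exact equilibria with cost bounded away from $0$ for every $R$? Does it have any under convention (I)?
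\item What is the least limiting equilibrium cost on the complete graph?
\item Does the cycle, which Theorem \ref{T-gen} does not cover, have totally wasteful approximate equilibria for every $R$?
\end{itemize}

\subsection{Conclusions}
Among timetables with vanishing regret, the best one still distinguishes the grid from the complete graph, but the worst one does not. The mechanism fits the {\em window width} heuristic of \cite{A}. Under Poisson calling, an agent makes order $N$ calls while an item crosses the grid, and each matters little. Under the alternating timetable he makes a bounded number, and missing one costs him a positive fraction of the ranking.

\section{The $N\times N$ torus, nearest neighbor case}\label{sec-grid}
Put $P=N/2$ and place \ego\ at the origin. {\em Round} $f$ consists of the ticks $fP\le t<(f+1)P$. The timetable tells \ego\ to call at the first tick of each round, west in even rounds and south in odd rounds.

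\subsection{The spread of one item}
Lift the timetable to $\mathbb Z^2$. Let {\em wave} $f$ consist of the calls made by each $(u,v)$ at tick $u+v+fP$. Even waves carry information east and odd waves carry it north, at one step per tick. A chain of calls at increasing times lifts to a north-east path along which the wave number does not decrease.

Write each source as $(-x,-y)$ with $x,y\in\{-1,0,\dots,N-2\}$. It is called once in each wave, at intervals of $P$ ticks. The {\em packet} $(x,y,f)$, of {\em index} $f$, consists of the items that arrive there between its being called in waves $f-2$ and $f-1$. These items travel together, and their mean number is
\[
P\delta/n=1/(\theta n).
\]
The {\em age} of the packet at tick $t$ is $t+x+y-fP$, which may be negative. Its {\em first leg} is the line along which wave $f-1$ carries it: the source's row if $f$ is odd, and the source's column if $f$ is even. The {\em displacement} of an agent is his position relative to the source, reduced to $\{0,\dots,N-1\}^2$.

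\begin{lemma}\label{L-spread}
(i) If all follow the timetable, the agent at displacement $(p,q)\ne(0,0)$ learns a packet at age $p+q-P$ if he is on its first leg, and at age $p+q$ otherwise. The number informed by age $k$ is $nF(k/N)+O(N)$.

(ii) If \ego\ is not on the first leg, this count also holds in the ego-free process. If \ego\ is on the first leg at displacement $(x,0)$, $x\ge1$, then at least $nF^*(x/N)-O(N)$ agents learn the packet before age $x+P$ in the ego-free process.

(iii) In the ego-free process, an item from any source other than \ego\ reaches all $n-1$ remaining agents within $6N$ ticks of its arrival.
\end{lemma}

\proof
(i) Wave $g$ passes the lifted displacement $(p,q)$ at age $p+q+(g-f)P$. Only waves $g\ge f-1$ carry the packet, and wave $f-1$ reaches only the first leg. Every other agent is reached by following the first leg and then turning into wave $f$. Call this his {\em route}. Other lifts of the same agent are reached no earlier than age $p+q+N-P$. The count follows by counting lattice points with $p+q\le k$.

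(ii) An agent whose route avoids \ego\ is not delayed. In the first case at most $N$ routes meet \ego. In the second case all routes with $p<x$ avoid him, and we count the points with $p<x$ and $p+q<x+P$.

(iii) Consider the rows and columns that do not contain \ego. An item on such a line covers it within $2N$ ticks. Every agent other than \ego\ lies on such a line, and any two such lines either meet or both meet a third.
\qed

Since $R(1)=0$, part (iii) shows that an item is worthless to \ego\ once $6N$ ticks, or $12$ rounds, have passed. Hence
\begin{equation}\label{local}
\parbox{0.82\textwidth}{changing \ego's calls within one round changes his mean reward from any $K$ sources by $O(K/(\theta n))$.}
\end{equation}

Call a source, and its packets, {\em bulk} if $x,y\ge2$. At most $6N$ sources are not bulk. The {\em side neighbor} in round $f$ is \ego's north neighbor if $f$ is even, and his east neighbor if $f$ is odd. Call a call by \ego\ in round $f$ {\em productive} if it goes west or south, or if it goes to the side neighbor at a tick $t\ge fP+2$.

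\begin{lemma}\label{L-bulk}
No call by \ego\ at a tick before round $f$ can deliver a bulk packet of index $f$. In round $f$, the callee of a productive call has all these packets available, and the callee of any other call has none.

Let $V(e)$ be \ego's mean reward from these packets if he obtains them at tick $fP+e$. Then $V$ is nonincreasing, and
\begin{align}
V(0)-V(P)&=\frac{\kappa+O(1/N)}{\theta},\label{skip}\\
V(e)-V(e+1)&=\frac{a_0-a_2+O(1/N)}{\theta N},\qquad e=0,1,2.\label{tick}
\end{align}
\end{lemma}

\proof
Neither \ego\ nor any neighbor is on the first leg of a bulk packet. The routes to the west, south and side neighbors avoid \ego. By Lemma \ref{L-spread} they learn the packet at ticks $fP-1$, $fP-1$ and $fP+1$ respectively. The fourth neighbor would normally learn it by calling \ego\ at tick $fP+1$. In the ego-free process that call fails, and his next call is in round $f+1$. This proves the first assertions, availability referring to the ego-free process.

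At tick $fP+e$ the packet $(x,y,f)$ has age $x+y+e$. By Lemma \ref{L-spread}(ii) each of its items is then worth $R(F((x+y+e)/N))+O(1/N)$. Summing over $x$ and $y$ gives (\ref{skip}).

For (\ref{tick}) we need more precision. Let $\rho(k)$ be the mean reward per item of an agent who learns a packet at age $k$ when all follow the timetable, for $1\le k\le2N-2$. Put $\rho(k)=0$ for larger $k$. By Lemma \ref{L-spread}(i), $\rho$ is the same for all packets and $\rho(k)=R(F(k/N))+O(1/N)$.

Up to age $x+y+3$, deleting \ego\ affects only agents within distance $3$ of him, so it changes ranks by $O(1)$. Thus for $0\le e\le3$,
\[
\theta n\,V(e)=\sum_{x,y=2}^{N-2}\big(\rho(x+y+e)+O(1/n)\big).
\]
The difference of two consecutive sums telescopes in $y$:
\begin{align*}
\theta n\,(V(e)-V(e+1))&=\sum_{x=2}^{N-2}\big(\rho(x+2+e)-\rho(x+N-1+e)\big)+O(1)\\
&=N(a_0-a_2)+O(1).
\end{align*}
This is (\ref{tick}).
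\qed

\subsection{Analysis of the game: reduction to three choices}
The timetable is invariant under translation by $(u,v)$ combined with a shift of $u+v$ ticks. So all agents have the same payoff, which is $\bar R-\theta+O(1/N)$ by (\ref{balance}) and the bound on ties.

Fix a horizon $T$ and any schedule $A$ for \ego. Postpone each call made between ticks to the next tick. The callee then knows at least as much. Under (III) \ego's rank is unchanged, and under (I) he loses $O(1/N)$ per item. Under (II) there is nothing to do.

Next make $A$ agree with the timetable in the first and last $20$ rounds of $[0,T]$. By (\ref{local}) the loss from these end effects is bounded independently of $A$ and $T$, so it does not affect the regret. We modify the remaining rounds in three steps. If $C$ is large enough, none of them lowers \ego's net payoff.

\medskip\noindent{\bf Step 1.} {\em In each round $f$ with no productive call, replace all calls by the timetabled call.} This costs at most $1$ and delays no bulk packet. The bulk packets of index $f$ are obtained at least $P$ ticks sooner, at tick $fP$. By (\ref{skip}), and by (\ref{local}) for the other sources, the net gain is at least $(\kappa-O(1/N))/\theta-1$. This is nonnegative because $\theta\le\kappa-C/N$.

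\medskip\noindent{\bf Step 2.} {\em In each round with several calls, keep only a first productive call.} Every bulk packet is still obtained at the same tick. We save at least $1$ and, by (\ref{local}), lose $O(1/(\theta N))$. The net gain is nonnegative because $\theta\ge C/N$.

\medskip
The schedule now makes one call per round and obtains no bulk packet sooner than the timetable does. The other sources produce items at rate at most $6/N$. So the regret is $O(1/N)$, which proves Theorem \ref{T-grid}(a). From here on we use (II) or (III).

\medskip\noindent{\bf Step 3.} {\em Move each call to the first tick of its round at which a call to that neighbor is productive.} The neighbor obtains nothing from his own calls in the interval given up. So only items for which he is the source can be lost or delayed, and this costs $O(1/(\theta n))$ by (\ref{local}). If the call moves at all, (\ref{tick}) gives a gain of at least $(a_0-a_2-O(1/N))/(\theta N)$, which is larger.

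\medskip
In each round $f$, \ego\ now makes one of three choices:
\begin{center}
\begin{tabular}{l|ccc}
 & timetabled & {\em swapped} & {\em late}\\
 & (tick $fP$) & (tick $fP$) & (tick $fP+2$)\\ \hline
$f$ even & west & south & north\\
$f$ odd & south & west & east
\end{tabular}
\end{center}
Let $s_f$ and $\ell_f$ be the indicators that round $f$ is swapped or late.

\subsection{Analysis of the game: exact equilibrium}
The three choices cost the same, so we compare rewards, in units of $1/(\theta N)$. On the bulk packets a swapped call changes nothing. By (\ref{tick}) a late call loses $2(a_0-a_2)+O(1/N)$ on them. By (\ref{local}), the nine sources with $x,y\le1$ contribute $O(1/N)$ per swapped or late round. This leaves the sources in the three rows and three columns around \ego.

Fix an even $f$. Consider six {\em families} of packets, one for each $y\in\{-1,0,1\}$ and each index $g\in\{f,f+1\}$, with $x$ running over $2,\dots,N-2$. The table gives a lower bound on the round in which each neighbor can supply a packet of the family.
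\begin{center}
\begin{tabular}{c|rc|cccc}
family & $y$ & $g$ & west & south & north & east\\ \hline
1 & $-1$ & $f$   & $f+2$ & $f+2$ & $f$   & $f+2$\\
2 & $-1$ & $f+1$ & $f+3$ & $f+3$ & $f$   & $f+3$\\
3 & $0$  & $f$   & $f$   & $f+2$ & $f$   & $f$\\
4 & $0$  & $f+1$ & $f$   & $f+3$ & $f+1$ & $f+3$\\
5 & $1$  & $f$   & $f$   & $f$   & $f$   & $f$\\
6 & $1$  & $f+1$ & $f+1$ & $f$   & $f+1$ & $f+1$
\end{tabular}
\end{center}
All entries but one come from Lemma \ref{L-spread}(i). The entry is $g-1$ for a neighbor on the first leg, $g+2$ for a neighbor whose vertical displacement wraps round to $N-1$ or $N-2$, and $g$ otherwise. The exception is the east neighbor in family 4. A lifted chain to him either stays in the source's row, and so passes through \ego, or makes at least $N$ northward steps. In the latter case it arrives at age at least $x+1+N$, that is, in round $f+3$ or later.

Suppose \ego\ obtains the packets of a family no earlier than round $g+j$. Their ages are then at least $x+jP-1$. By Lemma \ref{L-spread}(ii), summing over $x$, the family is worth at most $a_j+O(1/N)$, unless it is family 4.

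In family 4, \ego\ is on the first leg and can hold the packets up. The same bound is valid for $j=-1$ and $j=0$, since the agents with $p+q<x$ are not delayed. For $j=1$, Lemma \ref{L-spread}(ii) gives the bound $a^*+O(1/N)$.

Now \ego\ calls north only in late even rounds, south in an even round only by swapping, and west in an odd round only by swapping. So, up to $O(1/N)$, the families have the following values. The middle column comes from Lemma \ref{L-spread}(i).
\begin{center}
\begin{tabular}{c|c|l}
family & timetable & upper bound under \ego's schedule\\ \hline
1 & $a_2$ & $a_0$ if $\ell_f=1$; else $a_2$\\
2 & $a_2$ & $a_{-1}$ if $\ell_f=1$; else $a_1$ if $\ell_{f+2}=1$; else $a_2$\\
3 & $a_0$ & $a_1$ if $s_f=1$; else $a_0$\\
4 & $a_{-1}$ & $a_{-1}$ if $s_f=\ell_f=0$; else $a_0$ if $s_{f+1}=1$; else $a^*$\\
5 & $a_0$ & $a_0$\\
6 & $a_0$ & $a_{-1}$ if $s_f=1$; else $a_0$
\end{tabular}
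\end{center}
Since $a_1\ge a_2$ and $a_0\ge a^*$, the gain over the timetable from these six families is at most
\begin{equation}\label{gain}
(a_0+a^*-2a_2)\ell_f+(a_1-a_2)\ell_{f+2}+(a_1+a^*-2a_0)s_f+(a_0-a^*)s_{f+1}
\end{equation}
plus an error $O(1/N)$. By Lemma \ref{L-spread}(iii), there is no error unless some round within $20$ of $f$ is swapped or late.

Exchanging the two coordinates and shifting time by $P$ ticks preserves the timetable. So for odd $f$ the same bound (\ref{gain}) applies to the six families with $x\in\{-1,0,1\}$, $y\ge2$ and index $f$ or $f+1$. Every packet has now been counted once. Sum (\ref{gain}) over all $f$ and subtract the loss on the bulk. The total gain is at most
\[
\big(a_1+a^*-a_0-a_2+O(1/N)\big)\sum_f\ell_f+\big(a_1-a_0+O(1/N)\big)\sum_fs_f .
\]
For large $N$ the first coefficient is negative by (\ref{cond}). So is the second, because (\ref{cond}) gives $a_0-a_1>a^*-a_2\ge0$. Hence the regret is $0$, which proves Theorem \ref{T-grid}(b).
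\qed

\noindent{\bf Proof of Corollary \ref{C-total}.}
Since $F(\frac12)=\frac18$, we have $a_1=a_2=0$ and $\kappa=ER(F(S))=\bar R$. It remains to check that $a^*<a_0$. Let $u_0\in(0,\frac18]$ be the least zero of $R$. The functions $F,F^*$ are continuous, and $F^*(u)>F(u)=u^2/2$ on $(0,1]$. So $R(F(u))>0=R(F^*(u))$ on an interval just below $\sqrt{2u_0}$, as required.
\qed

\section{The $N\times N$ torus with long range interactions}\label{sec-far}
We prove Theorem \ref{T-far}. Here constants may also depend on $\theta_0$ and on the costs. After moving \ego's calls to ticks as before, it suffices to remove his long-distance calls without loss.

By Lemma \ref{L-spread}(iii), one call earns a mean reward of at most $6N\delta R(0)\le12R(0)/\theta_0$. Any call costing more than this can be deleted. That settles the case $c_N\to\infty$. In the other case it leaves only calls to agents $(u,v)$ with $|u|,|v|\le d_0$, for a constant integer $d_0\ge1$.

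Replace such a call to a non-neighbor, at tick $t$, by a call west at tick $t+2d_0$. This saves a fixed positive amount. Suppose the old call delivered a packet $(x,y,f)$ with $d_0<x,y<N-d_0$. By Lemma \ref{L-spread}(i) we have $t>fP-2d_0$. The west neighbor has that packet at tick $fP-1$, so the new call supplies it. The delay worsens \ego's rank by $O(N)$, since $2N$ agents call per tick. The loss on all such packets is therefore $O(1/N)$.

There are $O(N)$ other sources, and by (\ref{local}) the loss on them is also $O(1/N)$. For large $N$ the replacement is profitable, apart from bounded end effects at time $T$. Section \ref{sec-grid} now applies.
\qed

\section{General networks}
The idea behind Theorem \ref{T-gen}(a) is to release news in a steady stream, at a rate that makes no call worth appreciably more than its price.

\subsection{The timetable}
Put $M=\lfloor(n/D)^{1/6}\rfloor$. We may assume $M\ge3$, since otherwise the claims hold for any timetable with sufficiently slow calls.

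Take a rooted breadth-first spanning tree. The {\em trunk} is the set of vertices whose subtree has more than $n/M^3$ vertices. It is a subtree containing the root. It has fewer than $M^3$ vertices at each depth, so its size is at most $(D+1)M^3\le2n/M^3$.

Deleting the trunk from the tree leaves {\em branches} of size at most $n/M^3$. Distribute the branches among $M^2$ groups $H_k$, indexed modulo $M^2$, always adding to a smallest group. Each group then has $n/M^2+O(n/M^3)$ vertices.

Divide time into {\em steps} of length $\tau=1/(M\bar R)$. Step $k$ consists of the following calls, made at distinct times and repeated with a period of $M^2$ steps.
\begin{itemize}
\item {\em Gather.} Each non-root vertex of the trunk or of $H_k$ is called by its parent, in order of decreasing depth.
\item {\em Broadcast.} Then each non-root vertex of the trunk, or of a group $H_l$ with $l\equiv k\pmod M$, calls its parent, in order of increasing depth.
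\end{itemize}
There are $n/M+O(n/M^2)$ calls per step, so $\cost=\bar R+O(1/M)$.

Say that an item with source $v$ in a branch is {\em released} in the step when $v$ is first called by its parent after the item arrives. Until that call it is known only within the subtree of $v$. Each such $v$ is called by its parent once per period. So the mean number of items released in step $k$ is at most
\begin{equation}\label{release}
|H_k|\,M^2\tau/n=\tau(1+O(1/M)).
\end{equation}
An item released in step $k$ reaches the whole trunk in that step. For $0\le j\le M$, by the start of step $k+j$ it has been broadcast to $jM$ groups, containing $n(j/M+O(1/M))$ agents. Items with source in the trunk reach the root within two steps. So every item reaches everyone within two periods, and by (\ref{balance}) the average payoff is $O(1/M)$.

\subsection{Analysis of the game}
Let \ego\ be in a branch. Items from the trunk or from his own branch arrive at rate $O(M^{-3})$, and we allow him reward $R(0)$ for each of them. For items from other branches, deleting \ego\ changes nothing outside his branch. Such an item is worth $O(M^{-3})$ to him from the start of the $M$th step after its release. Call it {\em fresh} before then.

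Consider a call by \ego\ in step $k$, to any agent. A fresh item released in step $k-j$, with $0\le j<M$, is worth at most $R(j/M)+O(1/M)$. A fresh item to be released after step $k$ is known to the callee only if it arrived in the callee's branch during the last period. The mean number of these is at most $M^{-3}\cdot M^2\tau=O(M^{-2})$. By (\ref{release}), the mean reward of the call from fresh items is at most
\[
\tau(1+O(1/M))\sum_{j=0}^{M-1}\big(R(j/M)+O(1/M)\big)+O(M^{-2})=1+O(1/M).
\]

Let $W$ be \ego's total mean reward from fresh items over $[0,T]$. Every call costs at least $1$, so his costs are at least $W-O(W/M)$. Since $W\le R(0)T$, we get $\best_i=O(1/M)$ for every $i$ outside the trunk. For the at most $2n/M^3$ trunk agents, $\best_i\le R(0)$. So the average regret is $O(1/M)$.

\subsection{Transitivity}
If the graph is vertex-transitive, run in turn the image of this timetable under each automorphism, for an {\em epoch} of $M$ periods each, and repeat. Every agent occupies every position in the tree for the same share of the epochs.

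Items arriving in the last two periods of an epoch form a fraction $2/M$ of all items. Every other item reaches everyone within its own epoch. Hence each agent has cost $\bar R+O(1/M)$ and reward $\bar R+O(1/M)$ per unit time, and so has payoff $O(1/M)$.

To bound $\best_i$, allow \ego\ reward $R(0)$ also for each item arriving in the last two periods of an epoch, or in an epoch in which he is in the trunk. This adds $O(1/M)$ per unit time. All remaining items cease to be fresh within their own epoch, and the preceding bound on a single call applies to them. So $\best_i=O(1/M)$ for every $i$, which proves Theorem \ref{T-gen}(a).
\qed

\noindent{\bf Remark.} Unlike the alternating timetable, this construction may ask an agent to call at a substantial loss while he is in the trunk. His regret is small because that happens rarely.

\subsection{Networks of large diameter}
For Theorem \ref{T-gen}(b), attach a path of $\lfloor\gamma n\rfloor$ vertices by one end to a clique on the remaining vertices. Allow calls only along edges.

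Let $i$ be the path agent with $k$ agents beyond him. In any timetable, their items reach his outer neighbor within bounded time, and cannot pass $i$ without his help. So by making a single call at time $T$ he shows that
\[
\best_i\ge\tfrac kn\,R\big(\tfrac{k+1}n\big).
\]
All other agents have $\best_i\ge0$. The average of $\best_i$ is therefore at least $\int_0^\gamma uR(u)\,du-O(1/n)$, and (\ref{balance}) gives the result.
\qed

\section{The complete graph}
We prove Theorem \ref{T-comp}. Fix a timetable and agents $i\ne j$. Take $\eta>0$ smaller than every gap between distinct call times. Let $i$ keep his own calls, and also copy each call by $j$ to a third agent, at a time $\eta$ earlier. His extra cost is at most the cost of $j$'s schedule.

Let $J_i,J_j$ be the two agents' ranks for an item under the timetable. Ignore items with source $j$, which have rate $1/n$. Ignore also items arriving within $\eta$ before a call time, whose rate vanishes as $\eta\to0$. We claim that for every other item the new rank of $i$ is at most $\min(J_i,J_j)$.

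Using the same random order to break ties, the new rank is at most $J_i$. This suffices if $i$ learned the item strictly before $j$. Otherwise $j$ learned it from a third agent, at a time $t$ no later than $i$ did. Now $i$ learns it by time $t-\eta$. Everyone ahead of him learned it before $t$ under the timetable, and so was ahead of both $i$ and $j$. This proves the claim.

For a uniformly chosen pair $i\ne j$, the pair $(J_i,J_j)$ is uniform over pairs of distinct ranks. Let $\eta\to0$ and average over pairs to get
\[
\mbox{average regret}\ \ge\ \int_0^12(1-u)R(u)\,du-\bar R-\cost-O(1/n).
\]
Integration by parts gives $\int_0^1(1-2u)R(u)\,du=\int_0^1u(1-u)|R'(u)|\,du$.
\qed

\section{Related literature}
The game, the classification of equilibria and the Poisson benchmarks are due to Aldous \cite{A}. He also considers regular calls with independent uniform phases and random callees, and states that the grid remains efficient. Our results do not contradict this, because our phases are coordinated. The rigorous work of Chatterjee and Durrett \cite{CD} and of Barbour and Reinert \cite{BR} concerns the spread of one item at given rates, in continuum versions of the model with short and long range calls. We know of no published treatment of equilibria in timetables.

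Periodic communication schedules have been studied without incentives, as systolic gossip \cite{H} and as traffic-light scheduling on the grid \cite{KP}. The phases in the alternating timetable are the ``green wave'' of traffic engineering. Gathering to a root and then broadcasting is the classical scheme for one-way gossip \cite{HS}. Total waste is known in economics as full rent dissipation, and occurs for instance in symmetric all-pay auctions \cite{BKV}. Recent games on gossip networks \cite{K,TBG} set a sender against receivers who value freshness or accuracy rather than rank.

\begin{thebibliography}{99}
\bibitem{A} D.~J. Aldous. When knowing early matters: gossip, percolation and Nash equilibria. arXiv:1005.4846, 2010.
\bibitem{BR} A.~D. Barbour and G. Reinert. Asymptotic behaviour of gossip processes and small-world networks. {\em Adv. Appl. Probab.} 45 (2013), 981--1010.
\bibitem{BKV} M.~R. Baye, D. Kovenock and C.~G. de Vries. The all-pay auction with complete information. {\em Economic Theory} 8 (1996), 291--305.
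\bibitem{CD} S. Chatterjee and R. Durrett. Asymptotic behavior of Aldous' gossip process. {\em Ann. Appl. Probab.} 21 (2011), 2447--2482.
\bibitem{HS} F. Harary and A.~J. Schwenk. The communication problem on graphs and digraphs. {\em J. Franklin Inst.} 297 (1974), 491--495.
\bibitem{H} J. Hromkovi\v{c}, R. Klasing, W. Unger, H. Wagener and D. Pardubsk\'a. The complexity of systolic dissemination of information in interconnection networks. {\em RAIRO Inform. Th\'eor. Appl.} 28 (1994), 303--342.
\bibitem{K} P. Kaswan, M. Bastopcu, S. Ulukus, S.~R. Etesami and T. Ba\c{s}ar. Optimizing profitability in timely gossip networks. arXiv:2405.00665, 2024.
\bibitem{KP} G. Kortsarz and D. Peleg. Traffic-light scheduling on the grid. {\em Discrete Appl. Math.} 53 (1994), 211--234.
\bibitem{TBG} E. Tekez, M. Bastopcu and S. Gezici. Strategic information transmission over gossip networks. arXiv:2609.10576, 2026.
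\end{thebibliography}
\end{document}
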